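\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Order of the Chi-Square Error in Single-Observation Uniformity Testing via Lacunary Harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lacunary harmonic statistic tests uniformity on $[0,1]$ from $m$ digit scales of one observation. For a fixed base and a fixed set of harmonics, its null law is known to converge to a chi-square law. The error of this approximation is determined here up to absolute constants. For every base and every number of harmonics, the Kolmogorov distance has exact order $\min(1,\sqrt n/m)$, where $n$ is the number of degrees of freedom. The original test therefore has error of order $1/m$, and chi-square calibration is valid if and only if $n=o(m^2)$. A second-order expansion is proved uniformly for $n\le m^{2-\eta}$. With a growing number of harmonics, the test becomes consistent against every stationary ergodic departure from the uniform digit model.
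\end{abstract}

\noindent\textbf{Keywords:} Uniformity testing; lacunary trigonometric series; Berry--Esseen bound; Edgeworth expansion; growing dimension.

\section{Introduction}

One number, recorded to many digits, carries enough variation to be tested against the hypothesis $H_0:U\sim\mathrm{Unif}(0,1)$. \citet{ferrari} built such a test from harmonics aligned with the digit scales and calibrated it by a chi-square law. The present paper determines how accurate that calibration is and how many harmonics it can support.

For an integer base $b\ge2$, write the observation and its recorded value as
\[
U=\sum_{t\ge1}D_tb^{-t},\qquad U_M=\sum_{t=1}^MD_tb^{-t}.
\]
Under $H_0$ the digits are independent and uniform on $\{0,\dots,b-1\}$. Let $Z_{j,t}=\exp(2\pi i jb^{t-1}U_M)$, and let $\bar Z_j$ be its average over the scales $t=1,\dots,m$. For an integer cutoff $K\ge b-1$, define the statistic and its degrees of freedom by
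\begin{equation}\label{eq:T}
T=2m\sum_{1\le j\le K,\ b\nmid j}|\bar Z_j|^2,\qquad n=2\bigl(K-\lfloor K/b\rfloor\bigr).
\end{equation}
Multiples of $b$ are left out because $Z_{bj,t}=Z_{j,t+1}$. The choice $K=b-1$, $M=m$ gives Ferrari's statistic. Theorem~1 of that paper shows that $T\xrightarrow{d}\chi^2_{2(b-1)}$ for fixed $b$, without a rate.

The main result here is that the Kolmogorov distance between $T$ and $\chi^2_n$ lies between two absolute multiples of $\min(1,\sqrt n/m)$. No relation among $b$, $K$ and $m$ is needed beyond $K\ge b-1$, provided the recorded digits resolve the frequencies used. The leading error term is also identified, in closed form for the original statistic.

Central limit theorems for sums $\sum_tf(b^tU)$ go back to \citet{kac}. \citet{dg} obtained limit laws for von Mises statistics of such orbits with a fixed kernel, using the reverse martingale structure that is also used below. The closest quantitative result is the bound of \citet{lepp} over convex sets for expanding maps. At infinite precision it applies to \eqref{eq:T} and gives $n^{13/4}m^{-1/2}$ times the fifth power of a H\"older norm of the harmonics. In fixed dimension, Edgeworth expansions under weak dependence are available under Cram\'er-type or spectral conditions \citep{gh,fl}. They lead one to expect the rate $1/m$ for fixed $b$ and $K$, but do not provide uniformity in the dimension.

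For independent summands, \citet{esseen} found that centered balls admit faster rates than general sets. The rate $1/m$ holds in each fixed dimension of at least five \citep{bg,gz}, and expansions in chi-square distribution functions are classical \citep{cg}. In growing dimension, \citet{fk} proved the bound $C\{m^{-1/8}+(n/m)^{1/6}\}$ for standardized sums with bounded coordinate fourth moments. They also showed that $n=o(m)$ is necessary in that generality. For Pearson's statistic with equiprobable cells, the transition from a Gaussian to a Poisson limit occurs later, at $n\asymp m^2$ \citep{steck,rw}.

The summands of \eqref{eq:T} are dependent, the range of their dependence grows with $K$, and their law is discrete. The proof handles these features through exact counts of resonances among the frequencies and a Cram\'er-type inequality that is uniform in $b$ and $K$. It also uses the symmetrization inequality of \citet{gotze} and the cumulant bound of \citet{fmn}.

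\section{Accuracy of the Lacunary Uniformity Test}

\subsection{Harmonic Representation and Higher Moments}

Throughout, $b\ge2$, $K\ge b-1$ and $m\ge1$ are integers, and the precision $M\le\infty$ satisfies
\begin{equation}\label{eq:M}
Kb^{m-1}<b^M.
\end{equation}
Thus every frequency is smaller than the size of the recording grid. It suffices to take $M=m+\lfloor\log_bK\rfloor$, which equals $m$ when $K=b-1$. The letters $c,C$ denote positive absolute constants whose values may change.

Let $J=\{j\in\mathbb Z:|j|\le K,\ b\nmid j\}$. Then $|J|=n$ and $K\le n\le2K$. Define
\[
\Phi(x)=\sqrt2\,(\cos2\pi jx,\ \sin2\pi jx)_{j\in J,\,j>0}\in\mathbb R^n,\qquad
H(x)=\sum_{j\in J}e^{2\pi ijx},
\]
so that $\langle\Phi(x),\Phi(y)\rangle=H(x-y)$ and $|\Phi(x)|^2=n$. With $X_t=b^{t-1}U_M\bmod1$,
\begin{equation}\label{eq:pairs}
T=\frac1m\Bigl|\sum_{t=1}^m\Phi(X_t)\Bigr|^2=n+\frac2m\sum_{1\le t<t'\le m}H(X_t-X_{t'}).
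\end{equation}

Under $H_0$, put $S_\ell=\sum_{t=1}^\ell\Phi(b^{t-1}U)$ and let $S'_\ell$ be an independent copy. The frequencies $jb^{t-1}$ are distinct, so $S_\ell$ has mean zero and covariance $\ell I_n$. The error of the chi-square approximation is governed by
\[
A=\frac18\Bigl\{\Var\Bigl(\frac{|S_m|^2}{m}\Bigr)-2n\Bigr\},\qquad
B=\frac{\E\langle S_m,S'_m\rangle^3}{12m^3}+\frac{\bigl|\E(|S_m|^2S_m)\bigr|^2}{8m^3}.
\]
These combine the multivariate kurtosis and skewness measures of \citet{mardia} and \citet{mrs}.

\begin{lemma}[Higher harmonic moments under $H_0$]\label{lem:mom}
If $\ell\ge2\log_2(2K)$, then
\[
c\ell^2n^2\le\E\langle S_\ell,S'_\ell\rangle^3\le C\ell^2n^2,\qquad
\E\langle S_\ell,S'_\ell\rangle^4\le C(\ell^2n^3+\ell^8n^2).
\]
If $m\ge2\log_2(2K)$, then $|A|\le Cn/m$ and $cn^2/m\le B\le Cn^2/m$. If $K=b-1$, then
\[
A=-\frac{b-1}{2m},\qquad B=\frac{(b-1)(b-2)}{4m}+\frac{(b+1)(m-1)^2}{2m^3}.
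\]
\end{lemma}

The third moment is a sum of squared counts of integer solutions, so no cancellation can occur in it. This is the source of the lower bound below.

\subsection{The Null Distribution and its Distance from the Chi-Square Law}

Let $G_n$ be the distribution function of $\chi^2_n$.

\begin{theorem}[Exact order of the null approximation]\label{thm:main}
There are absolute constants $c,C>0$ such that, under $H_0$ and for all $b,K,m,M$ as above,
\[
c\min\Bigl(1,\frac{\sqrt n}{m}\Bigr)\le\sup_x\bigl|\PP(T\le x)-G_n(x)\bigr|\le C\min\Bigl(1,\frac{\sqrt n}{m}\Bigr).
\]
In particular, the distance tends to zero along a sequence of parameters if and only if $n/m^2\to0$.
\end{theorem}

For the original statistic the error has exact order $\min(1,\sqrt b/m)$. The theorem also allows far more harmonics than digits. This is possible because $|\Phi|^2$ is constant, so the diagonal terms in \eqref{eq:pairs} do not fluctuate.

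The next result identifies the leading error. Write $\Delta G_n=G_{n+2}-G_n$, and let $\Delta^2,\Delta^3$ be the iterated differences.

\begin{theorem}[Uniform second-order expansion]\label{thm:exp}
For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, under $H_0$ and whenever $n\le m^{2-\eta}$,
\[
\sup_x\bigl|\PP(T\le x)-G_n(x)-A\Delta^2G_n(x)-B\Delta^3G_n(x)\bigr|\le C_\eta\frac{\sqrt n}{m}\,m^{-\eta/25}.
\]
\end{theorem}

For fixed $b$ and $K=b-1$, Lemma~\ref{lem:mom} turns this into
\begin{equation}\label{eq:explicit}
\PP(T\le x)=G_n(x)-\frac{b-1}{2m}\Delta^2G_n(x)+\frac{b^2-b+4}{4m}\Delta^3G_n(x)+o(m^{-1}),
\end{equation}
uniformly in $x$.

\subsection{Behavior under Stationary Alternatives}

The first nonzero Fourier coefficient of an alternative may have a large index. A growing cutoff eventually reaches it, and Theorem~\ref{thm:main} keeps the level under control.

\begin{corollary}[Consistency]\label{cor}
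Fix $b$ and $\alpha\in(0,1)$, and let $K\to\infty$ with $K=o(m)$. The test that rejects when $G_n(T)>1-\alpha$ has size $\alpha+O(\sqrt K/m)$. Its power tends to one for every stationary ergodic digit sequence that is not i.i.d.\ uniform.
\end{corollary}

Tests based on data compression are known to be consistent against this class \citep{rm}. The corollary gives the same property to the harmonic test, with an asymptotically exact level.

\subsection{Comparison with Pearson's Statistic}

The threshold $n\asymp m^2$ agrees with the one for Pearson's statistic on $m$ independent observations. Dependence across scales therefore costs nothing in the admissible dimension. In low dimension the harmonic statistic is the better calibrated of the two. For $b=2$, Pearson's digit statistic has an atom of order $m^{-1/2}$, so its chi-square error is at least of that order. The error for $T$ is of order $m^{-1}$, and \eqref{eq:explicit} contains no lattice term.

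\section{Numerical Example}

Put $\pi_k=e^{-x/2}(x/2)^k/k!$, so that $\Delta G_{2k}(x)=-\pi_k$. For decimal digits and $K=9$, formula \eqref{eq:explicit} shows that the test of nominal level $\alpha$ and critical value $x$ has size $\alpha+\kappa_\alpha/m+o(m^{-1})$, where
\[
\kappa_\alpha=-4.5\,(\pi_{10}-\pi_9)+23.5\,(\pi_{11}-2\pi_{10}+\pi_9).
\]
Evaluating this expression gives the following rounded values.
\begin{center}
\begin{tabular}{lrrr}
$\alpha$&$0.05$&$0.01$&$0.001$\\ \hline
$x$&$28.87$&$34.81$&$42.31$\\
$\kappa_\alpha$&$-0.074$&$0.034$&$0.022$
\end{tabular}
\end{center}
For large $m$, the test is conservative at the $5\%$ level and liberal at the two smaller levels.

\section{Conclusion}

The single quantity $\sqrt n/m$ governs the chi-square calibration of the lacunary test, whether $n$ grows through the base or through the cutoff. The proofs do not give useful numerical values of $c$ and $C$, and the exponent $\eta/25$ has not been optimized. The choice of $K$ from the data is not addressed.

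\section*{Proofs}

\subsection*{Proof of Lemma \ref{lem:mom}}

For $\mathbf j\in J^k$, let $N(\mathbf j)$ count the $\mathbf t\in\{1,\dots,\ell\}^k$ with $j_1b^{t_1}+\dots+j_kb^{t_k}=0$. Expanding in exponentials gives
\[
\E\langle S_\ell,S'_\ell\rangle^k=\sum_{\mathbf j\in J^k}N(\mathbf j)^2,\qquad
\bigl|\E(|S_\ell|^2S_\ell)\bigr|^2=\sum_{j\in J}\tau(j)^2,
\]
where $\tau(j)=\sum_{j'\in J}N(j',-j',j)$. No element of $J$ is divisible by $b$, so the smallest exponent in any solution occurs at least twice.

\emph{Third moments.} Up to a permutation, a solution has $\mathbf t=(t,t,t+a)$ with $a\ge0$ and $j_1+j_2=-b^aj_3$. The pair $(j_1,j_2)$ determines $(a,j_3)$, and there are $(\ell-a)_+$ choices of $t$. Hence $N\le3\ell$, and $N>0$ for at most $3n^2$ triples.

Conversely, such a relation with $j_3\in J$ and $a\le\log_2(2K)$ exists whenever $j_1,j_2$ have opposite signs and nonzero sum, and also when $j_1=j_2=1$. This gives $n^2/2-n+1\ge n^2/4$ triples with $N\ge\ell/2$. The same description of the solutions yields
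\[
\tau(j)=2\sum_{a\ge1}(\ell-a)_+\mathbf 1\{j/(b^a-1)\in J\}\le2\ell\log_2(K+1),
\]
so $\sum\tau(j)^2\le C\ell^2n^2$. The bounds on the third moment and on $B$ follow.

If $K=b-1$, there are $3(b-1)(b-2)$ triples with zero sum, each with $N=\ell$. The other contributing triples have one entry $\mp1$ and two entries summing to $\pm b$. There are $6(b-1)$ of these, each with $N=\ell-1$. Also $\tau(\pm(b-1))=2(\ell-1)$, and $\tau$ vanishes elsewhere. Taking $\ell=m$ gives the formula for $B$.

\emph{Fourth moment.} The sum $\sum N(\mathbf j)^2$ counts the $(\mathbf j,\mathbf t,\mathbf t')$ for which both $\mathbf t$ and $\mathbf t'$ are solutions. If $\mathbf t'-\mathbf t$ is not a constant vector, then $\mathbf j$ satisfies two independent linear equations. These terms contribute at most $\ell^8n^2$.

The other terms contribute at most $24\ell^2\sum_{0\le a,a'<\ell}N_{a,a'}$, where $N_{a,a'}$ counts the $\mathbf j\in J^4$ with
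\[
j_1+j_2+b^ar=0,\qquad r=j_3+b^{a'}j_4.
\]
At most $n^2$ solutions have $r=0$. Otherwise $0<|r|\le2Kb^{-a}$ and $0<|j_4|\le3Kb^{-a'}$, and $(j_1,r,j_4)$ determines $\mathbf j$. Thus $N_{a,a'}\le n^2+24n^3b^{-a-a'}$, and summation gives the bound.

\emph{Variance.} Use \eqref{eq:pairs} with $M=\infty$. The term $H(X_t-X_{t'})$ has mean zero given the digits after $D_t$, so terms with different first indices are orthogonal. The squared terms contribute $4m^{-2}\binom m2n=2n(1-1/m)$ to the variance.

For $1\le a<a'$, the expectation of $H(X_t-X_{t+a})H(X_t-X_{t+a'})$ counts the solutions in $J^2$ of $j(b^a-1)=j'(b^{a'}-1)$. Here $j$ must be a nonzero multiple of
\[
(b^{a'}-1)/(b^{\gcd(a,a')}-1)>b^{a'/2}.
\]
There are at most $2Kb^{-a'/2}$ solutions, and none if $K=b-1$. Since $\sum a'2^{-a'/2}<\infty$, these terms contribute $O(n/m)$ to the variance. Both claims about $A$ follow. \qed

\subsection*{Conventions and Reduction to Finite Memory}

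Assume $H_0$ until the proof of Corollary~\ref{cor}. Put $\eps=\sqrt n/m$ and $p_v(x)=\langle v,\Phi(x)\rangle$. Then $\|p_v\|_2=|v|$ and $\|p_v\|_\infty\le\sqrt n|v|$, with norms taken on $[0,1]$.

A real trigonometric polynomial $q$ of degree at most $K$ satisfies $\|q'\|_r\le2\pi K\|q\|_r$ for $r=2,\infty$. Consequently $\|q\|_\infty$ is at most twice the maximum of $|q|$ over $7K$ equally spaced points.

Esseen's smoothing inequality \citep[Section XVI.3]{feller} is used in the following form. Let $F$ be a distribution function with finite mean and characteristic function $\phi$. Let $\Gamma$ be a finite linear combination of normal or chi-square distribution functions, with total mass one and Fourier--Stieltjes transform $\psi$. Then, for $\Lambda>0$,
\begin{equation}\label{eq:esseen}
\sup|F-\Gamma|\le C\int_{-\Lambda}^\Lambda\frac{|\phi(\lambda)-\psi(\lambda)|}{|\lambda|}\,d\lambda+\frac{C\sup|\Gamma'|}{\Lambda}.
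\end{equation}

In terms of Dirichlet kernels, $H(x)=\mathcal D_K(x)-\mathcal D_{\lfloor K/b\rfloor}(bx)$, where
\[
|\mathcal D_k(x)|\le\min\{2k+1,\ 1/(2\operatorname{dist}(x,\mathbb Z))\}.
\]
The average of this majorant over more than $k$ equally spaced points is at most $C\log(k+2)$. Hence $|H|$ has average at most $C\log n$ over any translated grid whose size is a power of $b$ exceeding $K$.

For $t<t'\le m$, we have $X_t-X_{t'}\equiv(1-b^{t'-t})X_t$ modulo one, and the multiplier is coprime to $b$. So this difference is uniform on a grid of size $b^{M-t+1}>2K$, or on the circle if $M=\infty$. Therefore
\begin{equation}\label{eq:kernel}
\E|H(X_t-X_{t'})|\le C\log n,\qquad\E H(X_t-X_{t'})^2=n.
\end{equation}

When $n\le m^3$ and $m$ is large, set $L=\lceil\log^2m\rceil$. A quantity is called \emph{negligible} if it is $O(m^{-a})$ for every $a$, uniformly in the other parameters. Keep only the first $L$ digits of $X_t$:
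\[
Y_t=b^{-L}\lfloor b^LX_t\rfloor,\qquad V=m^{-1/2}\sum_{t=1}^m\Phi(Y_t).
\]
Both $X_t-Y_t$ and $T-|V|^2$ have negligible deterministic bounds. The following facts will be used repeatedly.
\begin{itemize}
\item[(F1)] $Y_t$ depends only on $D_t,\dots,D_{t+L-1}$, and $\E[\Phi(Y_t)\mid D_{t+1},D_{t+2},\dots]=0$. In particular $\E|V|^2=n$.
\item[(F2)] $\E p_v(Y_t)^2=|v|^2$ for $t<m$, and $\E p_v(Y_m)^2\le2|v|^2$.
\item[(F3)] $\E|H(Y_t-x)|\le CL$ for all $x$, and $\E|H(Y_t-Y_{t'})|\le CL$ for $t\ne t'$.
\item[(F4)] For any set $\mathcal P$ of pairs $t<t'$, \ $\E\{\sum_{\mathcal P}H(Y_t-Y_{t'})\}^2\le CLn|\mathcal P|$.
\end{itemize}
Averaging over $D_t$ gives (F1). By \eqref{eq:M}, $Y_t$ is uniform on a grid of size $G>K$, and $G>2K$ if $t<m$. In $\E p_v(Y_t)^2$, a frequency $j$ therefore pairs only with $-j$ and, if $t=m$, with at most one other frequency. This gives (F2). The kernel bounds give (F3). By (F1), the terms indexed by $(t_1,t_1')$ and $(t_2,t_2')$ in (F4) are orthogonal unless $t_1=t_2$ and $|t_1'-t_2'|<L$. So (F4) follows from \eqref{eq:kernel} and the Cauchy--Schwarz inequality.

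\subsection*{Proof of Theorem \ref{thm:main}}

Let $\rho$ denote the Kolmogorov distance in the theorem. Step 1 uses Theorem~\ref{thm:exp}, which is proved independently below.

\emph{Step 1: $n\le m^{2-1/50}$ and $m$ large.} The Fourier--Stieltjes transform of $\Delta^kG_n$ is $u^{n/2}(u-1)^k$, where $u=(1-2i\lambda)^{-1}$. Inversion and the substitution $y=4\lambda^2$ give
\[
\sup|\Delta^kG_n|\le\frac1{2\pi}\int_0^\infty y^{k/2-1}(1+y)^{-k/2-n/4}\,dy\le Cn^{-k/2},\qquad k=2,3.
\]
At $x=n+2$, the identity $\Delta G_{2k}=-\pi_k$ and Stirling's formula give
\[
\Delta^2G_n(x)=0,\qquad\Delta^3G_n(x)=\frac{\pi_{n/2}}{n/2+2}\ge cn^{-3/2}.
\]
By Lemma~\ref{lem:mom}, $\sup|A\Delta^2G_n+B\Delta^3G_n|$ lies between $c\eps$ and $C\eps$. Theorem~\ref{thm:exp} with $\eta=1/50$ now shows that $c\eps\le\rho\le C\eps$.

\emph{Step 2: a compound Poisson approximation.} Let $m^{2-1/50}\le n\le m^3$ with $m$ large, so that $\eps\ge m^{-1/100}$. Put
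\[
W=\frac{T-n}{\sqrt{2n}},\qquad\ell=\lfloor m^{1/10}\rfloor,\qquad N=\Bigl\lfloor\frac m{\ell+L}\Bigr\rfloor,\qquad\sigma^2=\binom N2\ell^2n.
\]
The block sums $\Xi_a=\sum_{t=1}^\ell\Phi(Y_{(a-1)(\ell+L)+t})$, $1\le a\le N$, are i.i.d.\ with mean zero and covariance $\ell I_n$. Let $h_{ak}=\langle\Xi_a,\Xi_k\rangle/\sigma$ and $W_1=\sum_{a<k}h_{ak}$, so that $\E W_1^2=1$.

The sum $W_1$ omits $O(m^2L/\ell)$ of the pairs in \eqref{eq:pairs}, and $\sigma=m\sqrt{n/2}\,\{1+O(L/\ell)\}$. By (F4),
\begin{equation}\label{eq:W1}
\E(W-W_1)^2\le CL^2/\ell\le m^{-2/25}.
\end{equation}

For real $s$, let $\phi_k=\E\exp(is\sum_{a<a'\le k}h_{aa'})$. Put $\chi(\Xi_a)=\E[e^{ish_{ak}}-1\mid\Xi_a]$ and $\bar\chi=\E\chi(\Xi_1)$. Then $|\chi(\Xi_a)|\le s^2\ell|\Xi_a|^2/(2\sigma^2)$. Since $\E|\Xi_a|^4\le C\ell^2n^2$ by (F4), it follows that
\[
\bigl(\E|\chi(\Xi_a)|^2\bigr)^{1/2}\le Cs^2N^{-2}.
\]
Telescoping twice gives
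\[
\Bigl|\prod_{a<k}e^{ish_{ak}}-1-\sum_{a<k}(e^{ish_{ak}}-1)\Bigr|\le s^2\sum_{a<a'<k}|h_{ak}h_{a'k}|.
\]
By (F3), $\E[|h_{ak}|\mid\Xi_k]\le C\ell^2L/\sigma$, so the right side has mean at most $Cs^2\ell^2L^2/n$. Condition on $\Xi_1,\dots,\Xi_{k-1}$ and replace $\sum_{a<k}\chi(\Xi_a)$ by its mean. This yields
\[
\phi_k=\phi_{k-1}\{1+(k-1)\bar\chi\}+O\bigl(s^2N^{-3/2}+s^2\ell^2L^2/n\bigr).
\]
Since $\Re\bar\chi\le0$, the factor in braces is within $O(s^4N^{-2})$ of $e^{(k-1)\bar\chi}$, whose modulus is at most one. Summing the errors over $k$ and using \eqref{eq:W1} gives
\begin{equation}\label{eq:CP}
\E e^{isW}=e^{\omega(s)}+O(|s|m^{-1/25}),\qquad|s|\le m^{1/100},
\end{equation}
where
\[
\omega(s)=\binom N2\bar\chi=\int\frac{e^{isx}-1-isx}{x^2}\,\nu(dx),\qquad\nu(dx)=\binom N2x^2\,\PP(h_{12}\in dx).
\]
Here $\nu$ is a probability measure. The difference $\Xi_1-S_\ell$ is negligible and $\ell^6\le n$, so Lemma~\ref{lem:mom} gives
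\begin{equation}\label{eq:nu}
c\eps\le\beta:=\int x\,d\nu\le C\eps,\qquad\int x^2\,d\nu\le C\eps^2.
\end{equation}

\emph{Step 3: the upper bound.} The bound is trivial if $m$ is bounded or $\eps\ge1$. By Step 1, only the range of Step 2 with $\eps\le1$ remains. There \eqref{eq:nu} gives $|\omega(s)+s^2/2|\le C\eps|s|^3$. Hence, for a small absolute constant $c_1\le1$,
\[
|e^{\omega(s)}-e^{-s^2/2}|\le C\eps|s|^3e^{-s^2/4},\qquad|s|\le c_1/\eps.
\]
By \eqref{eq:esseen} and \eqref{eq:CP}, $W$ is within Kolmogorov distance $C(\eps+m^{-1/25}/\eps)\le C\eps$ of a standard normal variable $Z$. By the Berry--Esseen theorem, the standardized $\chi_n^2$ law is within $Cn^{-1/2}\le C\eps^2$ of the law of $Z$. Thus $\rho\le C\eps$.

\emph{Step 4: the lower bound.} Suppose that $\rho/\min(1,\eps)\to0$ along a sequence of parameters. On a subsequence, one of the following five cases holds, and each is contradictory.

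(a) Both $m$ and $n$ are constant. Since $T\le mn$, we have $\rho\ge1-G_n(mn)>0$.

(b) $n\to\infty$ and $n>m^3$. By \eqref{eq:kernel}, $\E|T-n|/\sqrt{2n}\le Cm n^{-1/2}\log n\to0$. But $\rho\to0$ forces $(T-n)/\sqrt{2n}$ to have a standard normal limit.

(c) $m\to\infty$ and $n\le m^{2-1/50}$. This is excluded by Step 1.

(d) $m\to\infty$, Step 2 applies, and $\eps\to0$. By \eqref{eq:CP} and \eqref{eq:nu},
\[
\E e^{isW}=e^{-s^2/2}(1-i\beta s^3/6)+O(\eps^2),\qquad1\le s\le2.
\]
Let $f(x)=\int w(s)e^{isx}\,ds$ for a fixed smooth probability density $w$ supported in $[1,2]$. Then $|\E f(W)-\E f(Z)|\ge c\eps$. Integration by parts bounds the same quantity by $(\rho+C\eps^2)\int|f'|$. Hence $\rho\ge c\eps$.

(e) $m\to\infty$, Step 2 applies, and $\eps$ is bounded away from zero. By \eqref{eq:nu} and the Paley--Zygmund inequality, $\nu\{|x|\ge c\eps\}\ge c$. Therefore
\[
\Re\omega(1)=-\int\frac{1-\cos x}{x^2}\,d\nu
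\]
exceeds $-1/2$ by an amount bounded away from zero. By \eqref{eq:CP}, $\E e^{iW}\not\to e^{-1/2}$, which contradicts $\rho\to0$. \qed

\bigskip
The next two lemmas prepare the proof of Theorem~\ref{thm:exp}. In both, $n\le m^2$ and $m$ is large.

\begin{lemma}[Uniform Cram\'er-type inequality]\label{lem:cramer}
Let $q=p_v$ with $|v|\le m^{20}$, and put
\[
\theta(q)=\frac{\|q'\|_2^2}{K^2(1+\|q\|_\infty^2)}.
\]
Then, for $m/3\le k\le m$,
\[
\Bigl|\E\Bigl[\exp\Bigl(i\sum_{t\le k}q(Y_t)\Bigr)\Bigm|D_{k+1},D_{k+2},\dots\Bigr]\Bigr|\le2\exp\{-cm\theta(q)/L\}.
\]
\end{lemma}

\begin{proof}
We first show that every real trigonometric polynomial $\Theta$ of degree at most $\Omega$ satisfies
\begin{equation}\label{eq:osc}
\int_0^1(1-\cos\Theta)\ge\frac{c\|\Theta'\|_2^2}{\Omega^2+\|\Theta'\|_\infty^2}.
\end{equation}
Divide $[0,1]$ into intervals $I$ of length $l=1/(20\Omega)$, and let $a_I=\max_I|\Theta'|$. Call $I$ bad if $\int_I|\Theta''|>a_I/2$. On a bad interval,
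\[
\int_I(\Theta')^2\le la_I^2\le4l^2\int_I(\Theta'')^2.
\]
Since $4l^2(2\pi\Omega)^2<1/2$, the bad intervals carry at most half of $\|\Theta'\|_2^2$.

On any other interval with $a_I>0$, the function $\Theta$ is monotone and $a_I/2\le|\Theta'|\le a_I$. The integral of $1-\cos$ over an interval of length $y$ is at least $c\min(y,y^3)$. A change of variables therefore gives
\[
\int_I(1-\cos\Theta)\ge cl\min(1,l^2a_I^2)\ge\frac{c\int_I(\Theta')^2}{\Omega^2+\|\Theta'\|_\infty^2}.
\]
Summing over these intervals proves \eqref{eq:osc}.

Now cut the first $k$ digits into $\lfloor k/(3L)\rfloor$ consecutive segments of length $3L$ and a remainder. In the first segment, the middle $L$ digits affect only the terms of $F=\sum_{t=1}^{2L}q(Y_t)$, and $F$ depends only on that segment. The other segments behave identically. Conditioning on all digits outside the middle thirds bounds the quantity in the lemma by
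\begin{equation}\label{eq:product}
\Bigl(\E\bigl|\E[e^{iF}\mid\mathcal A]\bigr|\Bigr)^{\lfloor k/(3L)\rfloor},\qquad\mathcal A=\sigma(D_t:t\le L\text{ or }t>2L).
\end{equation}

Up to a negligible error, $F=Q(U)$ with $Q(x)=\sum_{t=0}^{2L-1}q(b^tx)$. Regard $f=e^{iQ}$ and $f_0=\E[f(U)\mid\mathcal A]$ as functions on the circle. Let $h=ab^{-2L}$ with $a\in\{0,\dots,b-1\}$. Adding $h$ to $U$ changes only the middle digits, except when a carry leaves them. This has probability at most $b^{1-L}$, so $\|f_0(\cdot+h)-f_0\|_2$ is negligible. With $\Theta=Q(\cdot+h)-Q$, it follows that, up to a negligible error,
\begin{equation}\label{eq:f0}
2\int_0^1(1-\cos\Theta)=\|f(\cdot+h)-f\|_2^2\le4\|f-f_0\|_2^2=4(1-\|f_0\|_2^2).
\end{equation}

The degree of $\Theta$ is at most $\Omega=Kb^{2L-1}$, and $\|\Theta'\|_\infty\le8\pi\Omega\|q\|_\infty$. The frequencies $jb^t$ are distinct. Keeping only $t=2L-1$ in Parseval's identity gives
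\[
\|\Theta'\|_2^2\ge\frac{\Omega^2}{K^2}\sum_{j\in J}(2\pi j)^2|\hat q(j)|^2\,|e^{2\pi ija/b}-1|^2.
\]
The last factor has average $2$ over $a$. For some $a$, therefore, $\|\Theta'\|_2^2\ge2\Omega^2\|q'\|_2^2/K^2$. By \eqref{eq:osc} and \eqref{eq:f0}, $\|f_0\|_2^2\le1-c\theta(q)$ up to a negligible error. Substitution in \eqref{eq:product} proves the lemma.
\end{proof}

For $v\in\mathbb R^n$, let $r_2(v)=\Var\langle v,V\rangle-|v|^2$. For $k\ge3$, let $r_k(v)$ be the $k$th cumulant of $\langle v,V\rangle$. Each $r_k$ is a homogeneous polynomial of degree $k$. On any disc $|z|<z_0$ in which the series converges, analytic continuation gives
\begin{equation}\label{eq:R}
\E e^{z\langle v,V\rangle}=\exp\{z^2|v|^2/2+R(z,v)\},\qquad R(z,v)=\sum_{k\ge2}\frac{z^kr_k(v)}{k!}.
\end{equation}

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of the digits. Write $\E_g$ for its expectation and $\|P\|_g=(\E_gP(g)^2)^{1/2}$. For a polynomial $P$ of degree at most $k$, hypercontractivity gives
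\begin{equation}\label{eq:hyper}
(\E_g|P|^r)^{1/r}\le C_{k,r}\|P\|_g,\qquad\PP(|P(g)|>x\|P\|_g)\le e^{-c_kx^{2/k}}\quad(x\ge2),
\end{equation}
with constants independent of $n$ \citep[Theorems 5.10 and 6.7]{janson}.

\begin{lemma}[Cumulants in a Gaussian direction]\label{lem:cum}
The following bounds hold, with $C_k$ depending only on $k$.
\begin{itemize}
\item[(a)] $|r_2(v)|\le|v|^2/m$, and $|r_k(v)|\le k!\,m\,(CL\|p_v\|_\infty/\sqrt m)^k$ for $k\ge3$.
\item[(b)] $\|r_k\|_g\le C_kL^km^{1-k/2}n^{(k-1)/2}$ for $k\ge3$.
\item[(c)] $\E_gr_2=0$, \ $|\E_gr_4-24A|\le CL^4n^2/m^2$, \ and \ $|\E_gr_3^2-72B|\le CL^6n^{5/2}/m^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound follows from (F1) and (F2). For the second, we use the following result \citep[Chapter 9]{fmn}. If $m$ variables bounded by $a$ have a dependency graph of maximal degree less than $D$, then the $k$th cumulant of their sum has modulus at most $m(2D)^{k-1}k^{k-2}a^k$. Take $D=2L$ and use $k^k\le e^kk!$.

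(b) By multilinearity, $r_k(v)$ is $(n/m)^{k/2}$ times the sum, over $(t_1,\dots,t_k)$, of the joint cumulants of the variables $n^{-1/2}p_v(Y_{t_a})$. By (F1), only tuples of diameter less than $kL$ contribute. There are at most $C_kmL^{k-1}$ of them. Fix one, and for $I\subseteq\{1,\dots,k\}$ put
\[
\mu_I(v)=\E\prod_{a\in I}n^{-1/2}p_v(Y_{t_a}),\qquad\mu_I^0=\E\prod_{a\in I}\gamma_{t_a},
\]
where $\gamma_1,\dots,\gamma_m$ are independent standard normal variables.

The Gaussian process $n^{-1/2}p_g(x)$ has covariance $H(x-y)/n$, which is bounded by one in modulus. Apply Wick's formula to $\E_g\mu_I$. The pairings that join only equal times sum to $\mu_I^0$. Every other pairing contains a factor $H(Y_t-Y_{t'})/n$ with $t\ne t'$. By (F3),
\[
|\E_g\mu_I-\mu_I^0|\le C_k\min(1,L/n).
\]
To compute the variance of $\mu_I(g)$, introduce an independent copy $Y'$ of $Y$. Only pairings containing a factor $H(Y_t-Y'_{t'})/n$ remain, so the variance is at most $C_kL/n$. Hence $\|\mu_I-\mu_I^0\|_g\le C_k\sqrt{L/n}$.

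The joint cumulant is a fixed polynomial in the $\mu_I$. It vanishes at the values $\mu_I^0$, because Gaussian cumulants of order $k\ge3$ are zero. Each Gaussian moment of $\mu_I$ is bounded in terms of its order and $k$. H\"older's inequality and \eqref{eq:hyper} therefore bound the norm of the joint cumulant by $C_k\sqrt{L/n}$. Summing over the tuples proves (b).

(c) First, $\E_gr_2=\E|V|^2-n=0$. Let $r_k^*$ be the cumulants formed with $S_m/\sqrt m$ in place of $V$. Wick's formula gives
\[
\E_g\langle g,v\rangle^4=3|v|^4,\qquad\E_g\langle g,v\rangle^3\langle g,w\rangle^3=6\langle v,w\rangle^3+9|v|^2|w|^2\langle v,w\rangle.
\]
Together with $\E_g|g|^4=n^2+2n$, this shows that $\E_gr_4^*=24A$ and $\|r_3^*\|_g^2=72B$.

Cutting each $b^{t-1}U\bmod1$ after $L$ digits changes $r_k^*$ negligibly in norm, and the resulting variables equal $Y_t$ for $t\le m-L$. So at most $C_kL^k$ of the joint cumulants differ from those in (b). Each has norm at most $C_k$. Thus $\|r_k-r_k^*\|_g\le C_kL^k(n/m)^{k/2}$. The claims follow, using $\|r_3^*\|_g\le Cn/\sqrt m$ and $n\le m^2$.
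\end{proof}

\subsection*{Proof of Theorem \ref{thm:exp}}

Constants may now depend on $\eta$. Bounded $m$ allows only finitely many $(b,K)$, so we may assume that $m$ is large. Note that $\eps\le m^{-\eta/2}$. With $u=(1-2i\lambda)^{-1}$, put
\[
\phi(\lambda)=\E e^{i\lambda|V|^2},\qquad\psi(\lambda)=u^{n/2}\{1+A(u-1)^2+B(u-1)^3\}.
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
\sup_{|\lambda|\le m^5}|\phi(\lambda)-\psi(\lambda)|\le C\eps m^{-\eta/20}.
\end{equation}
Indeed, the same bound then holds with $\E e^{i\lambda T}$ in place of $\phi$. The function $\psi$ is the transform of $\Gamma=G_n+A\Delta^2G_n+B\Delta^3G_n$. Lemma~\ref{lem:mom} gives $\sup|\Gamma'|\le Cm^3$ and $|\E e^{i\lambda T}-\psi(\lambda)|\le Cm^5|\lambda|$. Apply \eqref{eq:esseen} with $\Lambda=m^5$, using the last bound for $|\lambda|\le m^{-7}$. The total error is $O(\eps m^{-\eta/20}\log m+m^{-2})$, as required.

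We shall use the following identity. If $P$ is a homogeneous polynomial of degree $2k$ and $\Re a>0$, then
\begin{equation}\label{eq:gauss}
(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-a|\xi|^2/2}P(\xi)\,d\xi=a^{-n/2-k}\,\E_gP.
\end{equation}
For odd degree the integral vanishes. Recall that $n$ is even.

\emph{Step 1: $n\le m^{1/100}$.} Let $\mu=m^{-3}-i\lambda$ and $f(\xi)=\E e^{i\langle\xi,V\rangle}$. Then
\begin{equation}\label{eq:fourier}
\E e^{-\mu|V|^2}=(4\pi\mu)^{-n/2}\int_{\mathbb R^n}f(\xi)e^{-|\xi|^2/(4\mu)}\,d\xi.
\end{equation}
The prefactor has modulus at most $m^{2n}$, and $\Re\{1/(4\mu)\}\ge m^{-14}$.

Put $r=m^{1/7}$ and $N=nL$. For $|\xi|\le r$ and $|z|\le1$, Lemma~\ref{lem:cum}(a) gives
\[
|R(z,\xi)|\le r^2/m+CL^3n^{3/2}r^3m^{-1/2}\le1.
\]
Write $e^{R(z,\xi)}=\sum_kz^kP_k(\xi)$, where $P_k$ is a homogeneous polynomial of degree $k$. Cauchy's estimate and homogeneity give $|P_k(\xi)|\le3(|\xi|/r)^k$ for all $\xi$.

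We claim that replacing $f$ in \eqref{eq:fourier} by
\[
f_N(\xi)=e^{-|\xi|^2/2}\sum_{k\le N}i^kP_k(\xi)
\]
causes a negligible error. There are four contributions.
\begin{itemize}
\item On $|\xi|\le r/2$, we have $|f-f_N|\le3\cdot2^{-N}$. This contributes at most $m^{Cn}2^{-nL}$.
\item On $|\xi|>r/2$, we have $|f_N|\le3(N+1)e^{-|\xi|^2/4}$, because $N\le r^2/16$. This contributes at most $m^{Cn}e^{-r^2/32}$.
\item On $r/2<|\xi|\le m^{20}$, apply Lemma~\ref{lem:cramer} to $q=p_\xi/\sqrt m$. Here
\[
m\theta(q)\ge\frac{|\xi|^2}{n^2(1+n|\xi|^2/m)}\ge c\min\Bigl(\frac{r^2}{n^2},\frac m{n^3}\Bigr)\ge cm^{0.26}.
\]
So $f$ contributes at most $m^{Cn}\exp(-m^{1/4})$.
\item On $|\xi|>m^{20}$, use $|f|\le1$ and $|e^{-|\xi|^2/(4\mu)}|\le\exp(-m^{-14}|\xi|^2)$. So $f$ contributes at most $m^{Cn}e^{-m}$.
\end{itemize}
All four are negligible. Apply \eqref{eq:gauss} with $a=1+1/(2\mu)$, and put $\tilde u=(1+2\mu)^{-1}$. Up to a negligible error,
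\[
\E e^{-\mu|V|^2}=\tilde u^{n/2}\sum_{2k\le N}(\tilde u-1)^k\,\E_gP_{2k}.
\]

Here $|\tilde u|\le1$ and $|\tilde u-1|\le1$. Since $\E_g|g|^{2k}\le(n+2k)^k$, the terms with $k\ge4$ sum to $O((nL/r^2)^4)=O(m^{-1.05})$. The others involve $P_0=1$, $P_2=r_2/2$ and
\[
P_4=\frac{r_4}{24}+\frac{r_2^2}8,\qquad P_6=\frac{r_3^2}{72}+\frac{r_6}{720}+\frac{r_2r_4}{48}+\frac{r_2^3}{48}.
\]
By Lemma~\ref{lem:cum}, $\E_gP_2=0$, $\E_gP_4=A+O(m^{-1.9})$ and $\E_gP_6=B+O(m^{-1.9})$. Finally, replacing $\mu$ by $-i\lambda$ changes both sides of the resulting formula by $O(nm^{-3})$. Since $\eps\ge1/m$, this proves \eqref{eq:goal}.

\emph{Step 2: $n>m^{1/100}$, low frequencies.} Put $\delta=\eta/1000$ and $s=\lambda\sqrt n$, and suppose that $|s|\le m^\delta$. Let $W=(|V|^2-n)/\sqrt n$. For $\zeta\in\mathbb C$ and $z=\zeta n^{-1/4}$, define
\[
\Psi(\zeta,g)=e^{-z^2n/2}\,\E e^{z\langle g,V\rangle}=\sum_{k\ge0}a_k(g)\zeta^k,
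\]
where $\E$ averages over the digits only. Since $V$ is bounded and $\E_g\Psi=\E e^{\zeta^2W/2}$, comparison of coefficients gives
\begin{equation}\label{eq:coef}
\E_ga_{2k}=\frac{\E W^k}{2^kk!},\qquad\E_ga_{2k+1}=0.
\end{equation}
Cauchy's estimate on the circle of radius $m^{-2}(1+|g|)^{-1}$ gives $|a_k(g)|\le Cm^{2k}(1+|g|)^k$. Hence $\|a_k\|_g\le Cm^{Ck}$ for $k\le m$.

Let $k_0=\lceil5/\eta\rceil+3$, and let $\mathcal E$ be the event on which
\[
\bigl||g|^2-n\bigr|\le m^{3\delta}\sqrt n,\qquad\|p_g\|_\infty\le m^{3\delta}\sqrt n,
\]
and $|r_k(g)|\le m^{3\delta k}\|r_k\|_g$ for $2\le k\le k_0$. Then
\[
\PP(\mathcal E^c)\le\exp(-cm^{6\delta}).
\]
For the first condition, use the chi-square tail bound and $m^{3\delta}\le\sqrt n$. For the second, use a Gaussian tail bound at $7K$ grid points. For the third, use \eqref{eq:hyper}.

Put $y=m^{15\delta}\eps^{1/2}$, so that $y\le m^{-\eta/5}$ and $y^3\le\eps m^{-\eta/5}$. On $\mathcal E$ and for $|\zeta|\le m^\delta$, Lemma~\ref{lem:cum} gives
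\begin{align*}
|z^2r_2(g)|&\le Cm^{8\delta}\eps\le y^2,\\
|z^kr_k(g)|&\le m^{5\delta k}\eps^{k/2-1}\le y^{k-2}&&(3\le k\le k_0),\\
|z^kr_k(g)|/k!&\le m(CLm^{4\delta}\eps^{1/2})^k\le y^{k-5/\eta}&&(k>k_0).
\end{align*}
Thus \eqref{eq:R} applies, and
\begin{equation}\label{eq:eR}
e^{R(z,g)}=1+\frac{z^2r_2}2+\frac{z^3r_3}6+\frac{z^4r_4}{24}+\frac{z^6r_3^2}{72}+O(y^3).
\end{equation}
It also follows that $|\Psi(\zeta,g)|\le\exp(m^{5\delta})$ on this disc. Therefore $|a_k(g)|\le\exp(m^{5\delta})m^{-\delta k}$ on $\mathcal E$.

Now choose $\zeta$ with $\zeta^2=2is$, so that $z^2=2i\lambda$ and $|\zeta|\le m^\delta/3$. Let $N=2\lceil m^{5\delta}\rceil$. Since $N$ is even, Taylor's formula for $e^{isW}$ and \eqref{eq:coef} give
\[
\Bigl|\E e^{isW}-\sum_{k<2N}\zeta^k\E_ga_k\Bigr|\le|\zeta|^{2N}\E_ga_{2N}.
\]
Split each Gaussian expectation according to $\mathcal E$. Use the Cauchy--Schwarz inequality on $\mathcal E^c$ and the bound for $a_k$ on $\mathcal E$. This gives
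\[
\bigl|\E e^{isW}-\E_g[\mathbf 1_{\mathcal E}\Psi(\zeta,g)]\bigr|\le m^{CN}\PP(\mathcal E^c)^{1/2}+C\exp(m^{5\delta})3^{-2N},
\]
which is negligible. So, up to a negligible error,
\[
\phi(\lambda)=\E_g\bigl[\mathbf 1_{\mathcal E}\,e^{i\lambda|g|^2}e^{R(z,g)}\bigr].
\]

Insert \eqref{eq:eR}. The indicator can be removed from the polynomial terms at negligible cost, by Cauchy--Schwarz. Apply \eqref{eq:gauss} with $a=1-2i\lambda$, and use $z^2u=u-1$ and $\E_gr_2=0$. The result is
\[
\phi(\lambda)=u^{n/2}\Bigl\{1+\frac{\E_gr_4}{24}(u-1)^2+\frac{\E_gr_3^2}{72}(u-1)^3\Bigr\}+O(\eps m^{-\eta/5}).
\]
For $k=2,3$,
\[
|u|^{n/2}|u-1|^k\le|2\lambda|^k(1+4\lambda^2)^{-n/4}\le Cn^{-k/2}.
\]
By Lemma~\ref{lem:cum}(c), replacing the two coefficients by $A$ and $B$ therefore costs $O(L^6\eps^2)$. This proves \eqref{eq:goal} for $|s|\le m^\delta$.

\emph{Step 3: $n>m^{1/100}$, high frequencies.} Let $|s|>m^\delta$ and $|\lambda|\le m^5$. Since $|u|^{n/2}\le\exp\{-c\min(s^2,n)\}$, the value $\psi(\lambda)$ is negligible. It remains to show the same for $\phi(\lambda)$.

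We symmetrize as in \citet{gotze}. Let $k=\lfloor m/2\rfloor$, and form $Y'_t$ by resampling independently all digits of index at least $k+L$. Then $Y'_t=Y_t$ for $t\le k$. Put $v=\sum_{k<t\le m}\{\Phi(Y_t)-\Phi(Y'_t)\}$, and let $\mathcal B$ be generated by the original and resampled digits of index greater than $k$. Conditioning on $D_1,\dots,D_{k+L-1}$ and applying Cauchy--Schwarz gives $|\phi(\lambda)|^2\le\E e^{i\lambda(|V|^2-|V'|^2)}$, where $V'$ is formed from $Y'$. Expanding the squares and conditioning on $\mathcal B$ then gives
\begin{equation}\label{eq:sym}
|\phi(\lambda)|^2\le\E\Bigl|\E\Bigl[\exp\Bigl(i\sum_{t\le k}q(Y_t)\Bigr)\Bigm|\mathcal B\Bigr]\Bigr|,\qquad q=\frac{2\lambda}mp_v.
\end{equation}

We claim that, outside an event of negligible probability,
\begin{equation}\label{eq:typical}
\|p_v\|_\infty\le CL^2(\sqrt{mn}+n),\qquad\|p'_v\|_2^2\ge cmK^2n.
\end{equation}
Note that $\|H'\|_2^2=4\pi^2\sum_{j\in J}j^2\asymp K^2n$. The fewer than $2L$ terms of $v$ with $t<k+L$ change $\|p_v\|_\infty$ by at most $2Ln$, and $\|p_v'\|_2$ by at most $CLK\sqrt n$. They can therefore be ignored in proving \eqref{eq:typical}.

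List the remaining terms $\Phi(Y_t)$ by decreasing $t$, followed by the terms $-\Phi(Y'_t)$ by decreasing $t$. Their number is comparable to $m$, and their partial sums $w_a$ form a martingale by (F1).

For fixed $a$ and $x$, split $p_{w_a}(x)$ according to the sequence and to the residue of $t$ modulo $L$. This gives $2L$ sums of independent centered variables, each variable bounded by $n$ and of variance at most $2n$. By Bernstein's inequality, each sum has modulus at most $L(\sqrt{mn}+n)$, except with probability $2e^{-cL}$. A union bound over $a$ and $7K$ grid points shows that
\begin{equation}\label{eq:sup}
\max_a\|p_{w_a}\|_\infty\le4L^2(\sqrt{mn}+n)
\end{equation}
except with negligible probability.

If $w_a-w_{a-1}=\pm\Phi(Y)$, integration by parts gives
\[
\|p'_{w_a}\|_2^2-\|p'_{w_{a-1}}\|_2^2=\|H'\|_2^2\mp2p''_{w_{a-1}}(Y).
\]
The last terms are martingale differences by (F1). Until the bound in \eqref{eq:sup} first fails, they are bounded by $CK^2L^2(\sqrt{mn}+n)$. Apply Azuma's inequality to the martingale stopped at that time. Except with negligible probability, their sum has modulus at most
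\[
CK^2L^3\sqrt m\,(\sqrt{mn}+n)=o(mK^2n).
\]
This proves \eqref{eq:typical}.

On the event \eqref{eq:typical},
\[
m\theta(q)\ge\frac{cs^2}{1+L^4s^2(m^{-1}+\eps^2)}\ge cL^{-4}\min(s^2,m,\eps^{-2})\ge cL^{-4}m^{2\delta}.
\]
Since $|2\lambda v/m|\le m^{20}$ and $q$ is $\mathcal B$-measurable, Lemma~\ref{lem:cramer} applies in \eqref{eq:sym}. Hence $\phi(\lambda)$ is negligible, and \eqref{eq:goal} is proved in all cases. \qed

\subsection*{Proof of Corollary \ref{cor}}

The size follows from Theorem~\ref{thm:main}. For a stationary digit sequence, the coefficients $\varphi_j=\E e^{2\pi ijU}$ satisfy $\varphi_{bj}=\varphi_j$. If they vanish for all positive $j$ not divisible by $b$, then $U$ is uniform and the digits are i.i.d.\ uniform. Under the alternative, therefore, $\varphi_j\ne0$ for one such $j$.

Replacing $U_M$ by $U$ changes $\bar Z_j$ by $O(j/m)$, so the ergodic theorem gives $\bar Z_j\to\varphi_j$ almost surely. Since $K\to\infty$, it follows that $\liminf T/m\ge2|\varphi_j|^2>0$ almost surely. By Markov's inequality, the critical value is at most $n/\alpha=o(m)$. \qed

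\end{document}
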